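# How Much of a Compact Lie Group Can a Robust Contraction Metric Certify?

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine the largest fraction of a compact connected Lie group on which the robust control contraction metric (RCCM) conditions of Lo, Qian and Liu can hold. We treat fully actuated kinematics with the control effort in the output, smooth feedback of unrestricted magnitude, and regions that are invariant and certified for every reference input. If the feedback may use the inertial frame, every gain above the Euclidean optimum can be certified with a constant metric on all but an arbitrarily small fraction of the group. If it uses only the relative configuration, the optimal fraction is given by an explicit formula, and at each fixed gain it is less than one unless the group is a torus. For such feedback we also allow reference-dependent metrics, and find the optimal fraction at each condition number when the gain is free. This supremum equals one for some finite condition number exactly when the center is connected and every simple factor is of type A. Thus $SO(3)$ and $U(n)$ qualify, while the unit quaternions and $SO(n)$, $n\ge4$, do not.

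## I. INTRODUCTION

Contraction theory deduces the convergence of trajectories from a pointwise inequality on their variations [1]. Control contraction metrics turn this inequality into a design method [2], and RCCMs add a bound on the $\mathcal L_\infty$ gain from disturbances to outputs [3]. These guarantees are universal: one certificate serves every reference trajectory.

Building on [4] and [5], Lo, Qian and Liu [6] formulate RCCM conditions on Lie groups and train a neural metric and controller on random pairs of states and references. Their controller applies learned gains to the attitude error of [7]. That error does not depend on the inertial frame, but the gains do, because the networks receive both attitudes. The geometric attitude laws of [7] and [8] use only the relative attitude.

On a compact group the conditions cannot hold everywhere [9], [10]. It is therefore natural to ask how large a fraction of the pairs can be certified, and whether knowledge of the inertial frame increases that fraction. The closest work is by Harapanahalli and Coogan [11]. They show that a contraction region for an invariant metric contains no translate of a circle subgroup. This excludes particular sets but does not determine the attainable volume. Prescribed regions can be verified numerically [12], but verification does not identify the best possible region. We answer both questions for fully actuated kinematics. The contributions are the following.

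1. For frame-independent feedback, we find the exact optimal fraction at every gain for the metrics of [6]. For reference-dependent metrics and free gain, we find it at every condition number (Propositions 1 and 4).
2. We show that frame-dependent feedback removes the obstruction on every compact connected group, with an arbitrarily small loss of gain (Proposition 5).
3. We classify the groups on which frame-independent certificates approach full measure with bounded condition number, and compute the least such number. For the other simple groups we find the order of the uncertified fraction (Corollaries 6 and 7).

*Notations:* For a square matrix, $\langle A\rangle=A+A^\top$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, $\mathbf 1$ is the group identity, and $\operatorname{vol}$ is Haar probability measure. Hat maps are omitted. For a function $\phi$ on the group, $D\phi(g)y=\frac{d}{ds}\phi(g\exp sy)|_{s=0}$.

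## II. PROBLEM STATEMENT AND PRELIMINARIES

**Assumption 1.** $G$ is a compact connected matrix Lie group of dimension $q\ge1$. Its Lie algebra $\mathfrak g$ carries an $\operatorname{Ad}$-invariant inner product and is identified with $\mathbb R^q$ by an orthonormal basis.

This assumption is in force throughout. Consider

$$\dot x=x(u+w),\qquad z=(x,u),\tag{1}$$

with $x\in G$ and $u,w\in\mathfrak g$. For $G=SO(3)$, this is the attitude subsystem of the quadrotor in [6]. A reference obeys $\dot x^*=x^*(u^*+w^*)$, and the controller is

$$u=u^*+k(x,x^*),\qquad k(x,x)=0,$$

with $k$ smooth on $G\times G$. Write $\delta x=xv$ and $\delta u=Kv$. Then

$$\dot v=\mathcal Av+\delta w,\qquad \mathcal A=K-\operatorname{ad}_{u+w}.$$

Outputs are measured by $\|\delta z\|^2=a^2\|v\|^2+b^2\|\delta u\|^2$, where $a\ge0$ and $b>0$ are fixed.

A *metric* is a smooth symmetric matrix function $\mathcal M(x,x^*)$ with $0\prec\underline mI\preceq\mathcal M\preceq\overline mI$. Its *condition number* is $\kappa=\overline m/\underline m$. We call it a *state metric* if it does not depend on $x^*$; this is the class used in [6].

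The two matrix inequalities of [6, Prop. 1] contain a multiplier $\mu\le\alpha$, and nothing is lost by setting $\mu=\alpha$. After a Schur complement they read

$$\dot{\mathcal M}+\langle\mathcal M\mathcal A\rangle+2\lambda\mathcal M+\alpha^{-1}\mathcal M^2\preceq0,\tag{2}$$

$$2\lambda\alpha\mathcal M\succeq a^2I+b^2K^\top K.\tag{3}$$

Fix a disturbance bound $\overline w\ge0$. None of the optimal fractions below depends on $a$ or $\overline w$.

**Definition 1.** A *certificate with gain $\alpha$* consists of a feedback $k$, a metric $\mathcal M$, a rate $\lambda>0$ and a nonempty closed set $\mathcal D\subseteq G\times G$ with the following properties.

- (D1) Each $(x,x^*)\in\mathcal D$ is joined to $(x^*,x^*)$ by a piecewise $C^1$ path in $\mathcal D$ along which $x^*$ is constant.
- (D2) $\mathcal D$ is forward invariant for every reference input $u^*$ and all disturbances with $\|w\|,\|w^*\|\le\overline w$.
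- (D3) Inequalities (2) and (3) hold on $\mathcal D$ for all such values of $u^*,w,w^*$.

Its *coverage* is $\operatorname{vol}(\mathcal D)$.

These properties let the path argument of [3], [6] run inside $\mathcal D$. Propagate the path in (D1), of energy $\mathcal E_0$, while interpolating linearly between $w^*$ and $w$. Then $V=v^\top\mathcal Mv$ satisfies $\dot V\le-2\lambda V+\alpha\|\delta w\|^2$ and $\|\delta z\|^2\le2\lambda\alpha V$. Integration gives

$$\operatorname{dist}(z(t),z^*(t))^2\le\alpha^2\|w-w^*\|_{\mathcal L_\infty}^2+2\lambda\alpha\mathcal E_0e^{-2\lambda t}.$$

A closed set of full measure is all of $G\times G$, so the obstruction of [9] rules out coverage exactly one. We study its supremum.

**Definition 2.** The feedback is *frame-independent* if $k(hx,hx^*)=k(x,x^*)$ for all $h\in G$.

Equivalently, $k$ is a function of $x^{*-1}x$. No symmetry is imposed on $\mathcal M$ or $\mathcal D$.

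### A. Preliminaries

We use the standard structure theory of compact groups [13]. Let $T$ be a maximal torus, $\mathfrak t$ its Lie algebra, and $\Lambda=\ker(\exp|_{\mathfrak t})$. Every element of $G$ is conjugate into $T$, and every element of $\mathfrak g$ into $\mathfrak t$, uniquely up to the Weyl group. The orthogonal complement of $\mathfrak t$ is a sum of root planes. On the plane of a root $\beta$, identified with $\mathbb C$, the map $\operatorname{ad}_H$ is multiplication by $i\beta(H)$. Moreover, $\beta(\Lambda)\subseteq2\pi\mathbb Z$.

The left-trivialized derivative of $\exp$ at $X$ is $J(X)=\int_0^1e^{-s\operatorname{ad}_X}ds$. It is the identity on $\ker\operatorname{ad}_X$ and is invertible when $\|\operatorname{ad}_X\|<2\pi$. On a plane where $\operatorname{ad}_X=i\theta$,

$$J(X)^{-1}=\frac\theta2\cot\frac\theta2+i\frac\theta2,\qquad |J(X)^{-1}|=\frac{\theta/2}{\sin(\theta/2)}.\tag{4}$$

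Define the *spread* of $g\in G$ and its distribution function by

$$\varrho(g)=\min_{\exp X=g}\|\operatorname{ad}_X\|,\qquad P(r)=\operatorname{vol}\{g:\varrho(g)\le r\}.\tag{5}$$

On $SO(3)$ the spread is the rotation angle. In general $\varrho$ is a class function, and for $H\in\mathfrak t$,

$$\varrho(\exp H)=\min_{\ell\in\Lambda}\max_\beta|\beta(H+\ell)|.$$

The minimum exists because the root values form a discrete set, and the formula shows that $\varrho$ is continuous. For $r>0$, the set $\{\varrho=r\}\cap T$ lies in finitely many hypersurfaces. Weyl's integration formula therefore shows that $P$ is continuous on $(0,\infty)$.

We work in the coordinates $g=xx^{*-1}$, $h=x^*$ and $y=\operatorname{Ad}_hv=g^{-1}\delta g$. Put

$$\phi_h(g)=\operatorname{Ad}_hk(gh,h),\qquad N_h(g)=\operatorname{Ad}_h\mathcal M(gh,h)\operatorname{Ad}_h^{-1}.$$

With $d=\operatorname{Ad}_h(w-w^*)$, the closed loop is

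$$\dot g=g(\phi_h(g)+d),\qquad\dot h=h(u^*+w^*).\tag{6}$$

Let $\mathcal L_\phi N=DN\,\phi+\langle N(D\phi-\operatorname{ad}_\phi)\rangle$ be the Lie derivative of $N$ along $\dot g=g\phi(g)$. It is linear in $\phi$. Since $V=y^\top N_hy$, conditions (2) and (3) become

$$\partial^h_{u^*+w^*}N_h+\mathcal L_{\phi_h+d}N_h+2\lambda N_h+\alpha^{-1}N_h^2\preceq0,\tag{7}$$

$$2\lambda\alpha N_h\succeq a^2I+b^2D\phi_h^\top D\phi_h.\tag{8}$$

Here $\partial^h_\xi$ differentiates with respect to $h$ in the direction $h\xi$.

## III. OPTIMAL COVERAGE OF CONTRACTION CERTIFICATES

We first bound the coverage of frame-independent feedback and show that the bounds are sharp. We then construct frame-dependent feedback that is not subject to them, and finally classify the groups. For $\alpha>b$ and $\kappa\ge1$, write

$$\gamma=\frac b\alpha,\qquad r_\alpha=2\arccos\gamma,\qquad R_\kappa=2\pi-2\arcsin\kappa^{-1/2}.$$

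### A. Limits of frame-independent feedback

Symmetries produce solutions of the variational equation. This observation is classical, and [14] gives other uses of symmetry in contraction analysis. Here the symmetry is conjugation, and the resulting solutions are explicit.

Set $F(\theta)=\sin(\theta/2)\cot^\gamma(\theta/4)$ for $0<\theta<2\pi$. Since

$$(\log F)'(\theta)=\frac{\cos(\theta/2)-\gamma}{2\sin(\theta/2)},$$

the function $F$ is strictly decreasing on $[r_\alpha,2\pi)$.

**Proposition 1.** Every certificate has gain $\alpha\ge b$. Consider one with frame-independent feedback and $\alpha>b$. Let $(x,x^*)\in\mathcal D$ and $r=\varrho(xx^{*-1})$.

(a) If $\mathcal M$ is a state metric, then $r\le r_\alpha$.

(b) If $\mathcal M$ is any metric with condition number $\kappa$, then $r<R_\kappa$. Moreover, either $r\le r_\alpha$ or

$$F(r_\alpha)\le\sqrt\kappa\,F(r).\tag{9}$$

*Proof.* Take $w=w^*=0$ throughout.

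*Step 1: removing the reference.* The input $u^*=X/\tau$ moves $h$ to $h\exp X$ in time $\tau$, while $g$ moves by $O(\tau)$. Since $\mathcal D$ is closed and invariant, it has the form $\Omega\times G$ in the coordinates $(g,h)$. By (D1), $\mathbf 1\in\Omega$.

The first term of (7) is linear in $u^*$ and bounded above, so it vanishes on $\mathcal D$. Hence $N_h=N:=N_{\mathbf 1}$ on $\Omega$. The forward flow of $\phi_h$ preserves $\Omega$, so also $\mathcal L_{\phi_h}N_h=\mathcal L_{\phi_h}N$ there. By (7) and (8), each $\phi=\phi_h$ satisfies on $\Omega$

$$\mathcal L_\phi N\preceq-2\lambda N,\qquad y^\top(\mathcal L_\phi N)y+\frac{b^2\|D\phi\,y\|^2+\|Ny\|^2}{\alpha}\le0.\tag{10}$$

In particular,

$$y^\top(\mathcal L_\phi N)y\le-2(b/\alpha)\|D\phi\,y\|\,\|Ny\|.\tag{11}$$

At $g=\mathbf 1$ the left side is $2(Ny)^\top D\phi\,y$, which is negative for $y\ne0$. The Cauchy–Schwarz inequality gives $b\le\alpha$. Frame independence has not yet been used.

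*Step 2: averaging.* Both conditions in (10) are convex in $\phi$, so they hold for $\phi=\int_G\phi_h\,dh$. A closed set is forward invariant under a smooth field exactly when the field has nonpositive inner product with every exterior proximal normal [15]. This condition is also convex, so $\phi$ preserves $\Omega$.

Frame independence gives $\phi_h(g)=\operatorname{Ad}_hk(h^{-1}gh,\mathbf 1)$. Therefore

$$\phi(hgh^{-1})=\operatorname{Ad}_h\phi(g).\tag{12}$$

Let $g(t)$ be the trajectory of $\phi$ starting at $xx^{*-1}$. By (D1), (10) and $\phi(\mathbf 1)=0$, it converges to $\mathbf 1$.

*Step 3: the variations due to conjugation.* Assume $r>0$, and choose $T$ containing $g(0)$. For $g\in T$, equation (12) shows that $\phi(g)$ is fixed by $\operatorname{Ad}_T$ and so lies in $\mathfrak t$. Thus $g(t)=\exp H(t)$ with $H(t)\in\mathfrak t$, $\dot H=\phi(g)$ and $H(t)\to0$.

Choose a root with $\beta(H(0))=\|\operatorname{ad}_{H(0)}\|$, and put $\theta(t)=\beta(H(t))$. Then $\theta(0)\ge r$. Let $\xi_1,\xi_2$ be an orthonormal basis of the root plane. By (12), each curve $\exp(s\xi_j)g(t)\exp(-s\xi_j)$ is a trajectory. Differentiating in $s$ gives variational solutions

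$$y_j=(\operatorname{Ad}_g^{-1}-I)\xi_j,\qquad D\phi\,y_j=[\xi_j,\phi(g)].$$

They are orthogonal, with $\|y_j\|=2|\sin(\theta/2)|$ and $\|D\phi\,y_j\|=|\dot\theta|$.

If $y_j$ vanished at one time, it would vanish identically. Then $\theta$ would be constant, contrary to $\theta(0)>0$ and $\theta(t)\to0$. Hence $0<\theta(t)<2\pi$ for all $t$.

Put $V_j=y_j^\top Ny_j$. Using $\|Ny_j\|\ge V_j/\|y_j\|$ in (11), we obtain

$$\frac{\dot V_j}{V_j}\le-\frac{\gamma|\dot\theta|}{\sin(\theta/2)}\le2\gamma\frac d{dt}\log\tan\frac\theta4.$$

Now $V_1+V_2=4S(t)\sin^2(\theta/2)$, where

$$S(t)=\sum_{j=1}^2\xi_j^\top N(g(t))\xi_j\in[2\underline m,2\overline m].$$

It follows that

$$S(t)F(\theta(t))^2\ \text{ is nonincreasing}.\tag{13}$$

*Step 4: conclusion.* Suppose $r>r_\alpha$. Then $\theta$ later passes through $r_\alpha$, and (13) gives $F(r_\alpha)\le\sqrt\kappa F(\theta(0))\le\sqrt\kappa F(r)$. This is (9). If $r\ge\pi$, then

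$$1=F(\pi)<F(r_\alpha)\le\sqrt\kappa\sin(r/2),$$

so $r<R_\kappa$. If $r<\pi$, that bound is automatic. This proves (b).

For a state metric, taking $h=g^{-1}$ in $N=N_h$ gives $N(g)=\operatorname{Ad}_g^{-1}\mathcal M(\mathbf 1)\operatorname{Ad}_g$ on $\Omega$. Since $\operatorname{Ad}_{g(t)}$ rotates the root plane, $S$ is constant. Then $r>r_\alpha$ would give $F(r_\alpha)\le F(r)$, which is false. This proves (a). ∎

### B. Sharpness of the limits

We need a domain for the logarithm and a way to pass from contraction to a certificate. The first construction adapts the lattice description of cut loci [16] to the norm in (5).

**Proposition 2.** We have $\varrho\le2\pi$. For $0<r\le2\pi$ and $\epsilon>0$, there are $\operatorname{Ad}$-invariant sets $C\subset U\subset\mathfrak g$ such that:

- $U$ is open, $\|\operatorname{ad}_X\|<r$ on $U$, and $\exp|_U$ is a diffeomorphism onto its image;
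- $C=\{\nu\le1\}$, where $\nu$ is positively homogeneous of degree one and is smooth and positive away from $0$;
- $\operatorname{vol}(\exp C)>P(r)-\epsilon$.

*Proof.* For $\eta>0$ use the norm $|X|_\eta=\|\operatorname{ad}_X\|+\eta\|X\|$. Let

$$\mathcal V=\{H\in\mathfrak t:|H|_\eta<|H+\ell|_\eta\text{ for all }\ell\in\Lambda\setminus\{0\}\},$$

and define $\mathcal V'$ by the weak inequalities. Both sets are bounded and Weyl-invariant, $\mathcal V$ is open, and $\exp\mathcal V'=T$.

For $0\ne H\in\mathcal V'$ and $0\le s<1$,

$$|sH+\ell|_\eta\ge|H+\ell|_\eta-(1-s)|H|_\eta\ge|sH|_\eta.$$

Equality forces $sH+\ell$ to be a nonnegative multiple of $H$, and then $\ell=0$. Thus $s\mathcal V'\subset\mathcal V$. Consequently $U_0=\operatorname{Ad}_G\mathcal V$ is open and star-shaped, and it differs from $\operatorname{Ad}_G\mathcal V'$ by a null set. Hence $\operatorname{vol}(\exp U_0)=1$.

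If $\beta(H)=2\pi$, reflection in $\ker\beta$ changes $H$ by a nonzero lattice vector and preserves its norm. Such an $H$ is not in $\mathcal V$. Star-shapedness therefore gives $\|\operatorname{ad}_X\|<2\pi$ on $U_0$, and $\varrho\le2\pi$ follows by continuity.

Suppose $X,X'\in U_0$ have the same exponential. Then $X'\in\ker(\operatorname{Ad}_{\exp X}-I)=\ker\operatorname{ad}_X$. The two elements can be conjugated into $\mathcal V$ together, so they are equal. Thus $\exp|_{U_0}$ is a diffeomorphism onto its image.

Every element of $T$ has a logarithm in $\mathfrak t$ that attains (5) and has norm at most a constant $\Delta$. Indeed, $\varrho\le2\pi$ bounds the semisimple part, and the central part can be reduced modulo the lattice of the central torus. Comparison with this logarithm gives

$$\|\operatorname{ad}_X\|\le\varrho(\exp X)+\eta\Delta\qquad(X\in U_0).$$

For small $\eta$, the set $U=\{X\in U_0:\|\operatorname{ad}_X\|<r\}$ therefore has $\operatorname{vol}(\exp U)>P(r)-\epsilon$.

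The radial function of $U$ is positive, lower semicontinuous and invariant. Approximate it from below by a strictly increasing sequence of smooth positive functions, and average each over $G$. The corresponding closed star-shaped bodies exhaust $U$. A sufficiently large one serves as $C$. ∎

**Proposition 3.** Let $\Omega\ni\mathbf 1$ be closed and connected by piecewise $C^1$ paths. Let $\phi$ and $N$ be smooth on $G$, with $\phi(\mathbf 1)=0$ and $I\preceq N\preceq\kappa I$. Suppose that, for some $d_0,\sigma,L>0$:

- $\Omega$ is forward invariant under $\dot g=g(\phi(g)+d)$ whenever $\|d\|\le d_0$;
- $\mathcal L_\phi N\preceq-2\sigma N$ and $\|D\phi\|\le L$ on $\Omega$.

If $\alpha>b\sqrt\kappa L/\sigma$, then for all large $c$ the feedback

$$k(x,x^*)=c\operatorname{Ad}_{x^*}^{-1}\phi(xx^{*-1})$$

has a certificate with gain $\alpha$, condition number at most $\kappa$ and coverage $\operatorname{vol}(\Omega)$. If $N=I$, the metric is a constant multiple of $I$. If (12) holds, the feedback is frame-independent.

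*Proof.* Take $\mathcal D=\{xx^{*-1}\in\Omega\}$. Rescaling time in (6) gives (D2) once $cd_0\ge2\overline w$.

By compactness, $\mathcal L_{c\phi+d}N\preceq-2\sigma_cN$ on $\Omega$, where $\sigma_c=c\sigma-c_1\overline w$ and $c_1$ is independent of $c$. Choose

$$\lambda=\sigma_c/2,\qquad N_h=(\alpha\sigma_c/\kappa)N.$$

Then $\alpha^{-1}N_h^2\preceq\sigma_cN_h$, which gives (7). Condition (8) follows from $\alpha^2\sigma_c^2/\kappa\ge a^2+b^2c^2L^2$, which holds for large $c$. Finally, (12) gives $k=c\phi(x^{*-1}x)$. ∎

The logarithmic feedback of Bullo and Murray [8], with the branch chosen above, now approaches both limits.

**Proposition 4.** Consider certificates with frame-independent feedback.

(a) For state metrics and a given gain $\alpha>b$, the supremum of the coverage is $P(r_\alpha)$. Constant multiples of $I$ suffice as metrics.

(b) For metrics of condition number at most $\kappa$ and arbitrary finite gain, the supremum is $P(R_\kappa)$. For each $0<r<R_\kappa$, a single gain suffices for coverage exceeding $P(r)-\epsilon$ for every $\epsilon>0$.

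*Proof.* Increasing $\alpha$ preserves (2) and (3), so Proposition 1 gives both upper bounds.

For $r<2\pi$, take $C$ and $U$ from Proposition 2 and put $\Omega=\exp C$. Define $\phi(\exp X)=-X$ near $C$, and extend it by a conjugation-invariant cutoff supported in $\exp U$. Then (12) holds. Near $C$ the disturbed flow is

$$\dot X=-X+J(X)^{-1}d.$$

On $\partial C$ we have $\dot\nu=-1+O(\|d\|)$, so $\Omega$ is invariant for small $d$. Also $D\phi=-J(X)^{-1}$, so (4) allows $L=(r/2)/\sin(r/2)$.

For (a), take $r<r_\alpha$ and $N=I$. Then $\mathcal L_\phi I=\langle D\phi\rangle$, and (4) allows $\sigma=(r/2)\cot(r/2)$. Thus $bL/\sigma=b/\cos(r/2)<\alpha$. Apply Proposition 3, and let $\epsilon\to0$ and $r\uparrow r_\alpha$.

Part (a) also settles (b) for $\kappa=1$. For $\kappa>1$ it suffices to treat $\pi<r<R_\kappa$. Define a $C^1$ function on $[0,r^2]$ by

$$f(\theta^2)=\begin{cases}e^{\eta\theta^2},&0\le\theta\le\pi,\\ e^{\eta\theta^2}/\sin^2(\theta/2),&\pi\le\theta\le r.\end{cases}$$

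For small $\eta>0$ we have $\max f/\min f<\kappa$. Moreover,

$$Q(\theta):=\frac{2\theta^2f'(\theta^2)}{f(\theta^2)}+\theta\cot\frac\theta2$$

equals $2\eta\theta^2+\max\{0,\theta\cot(\theta/2)\}$, which is positive on $[0,r]$. Both strict inequalities survive $C^1$ approximation. We may therefore replace $f$ by a polynomial with $1\le f\le\kappa$ and $Q\ge2\sigma>0$.

Set $N(\exp X)=f(-\operatorname{ad}_X^2)$ near $C$, and blend it with $I$ inside $\exp U$. Along the undisturbed flow, $X$ and $\delta X$ both scale by $e^{-t}$, and $y=J(X)\delta X$. The component $\delta X_\theta$ in a plane where $\operatorname{ad}_X=i\theta$ contributes

$$4f(\theta^2)\sin^2(\theta/2)\,\|\delta X_\theta\|^2/\theta^2$$

to $y^\top Ny$. Its logarithmic derivative is $-Q(\theta)$. The contribution from $\ker\operatorname{ad}_X$ has logarithmic derivative $-2=-Q(0)$.

Hence $\mathcal L_\phi N\preceq-2\sigma N$ on $\Omega$, and Proposition 3 applies. The constants $\sigma$ and $L$ do not depend on $\epsilon$, so neither does the gain. Letting $r\uparrow R_\kappa$ completes the proof. ∎

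### C. Feedback that uses the inertial frame

The logarithm loses gain because $J(X)^{-1}$ differs from $I$ across the rays through the origin. On a thin cone, a small change in the feedback can correct its derivative, in the spirit of Nash's corrugations [17]. The main issue is invariance of the cone. It holds because $(\theta/2)\cot(\theta/2)\le1$, so the required correction points inward.

**Proposition 5.** For every $\alpha>b$ and $\epsilon>0$, there is a certificate with gain $\alpha$ and coverage greater than $1-\epsilon$ whose metric is a constant multiple of $I$.

*Proof.* Proposition 4 covers the circle, so assume $q\ge2$. Choose $0<\eta<1/2$ with $b(1+2\eta)/(1-2\eta)<\alpha$. Proposition 2 with $r=2\pi$ gives $C\subset U$ with $\operatorname{vol}(\exp C)>1-\epsilon/2$.

Choose $s_0>0$ so that the ball $\|X\|\le3s_0$ lies in the interior of $C$ and $\|J(X)^{-1}-I\|\le\eta$ on it. Let $\chi:\mathbb R\to[0,1]$ be smooth, zero for $s\le2s_0$ and one for $s\ge3s_0$.

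*Step 1: one cone.* For a unit vector $\zeta$, write $X=s\zeta+Y$ with $Y\perp\zeta$, and let $\Pi$ be the projection onto $\zeta^\perp$. Define

$$\Gamma(\zeta,\delta)=\{X:s>0,\ \|Y\|\le\delta s\},$$

$$\psi_\zeta(X)=X+\chi(s)\big((1+\eta)J_0-I\big)Y,\qquad J_0=J(s\zeta).$$

We work on $C\cap\Gamma(\zeta,\delta)$ with $\delta$ small. There $Y=O(\delta)$, and $s\zeta$ stays in a fixed compact subset of $U$. All implied constants are independent of $\zeta$ and $\delta$.

The map $J_0$ fixes $\zeta$ and commutes with $\Pi$. The Jacobian of $\psi_\zeta$ is therefore

$$\psi_\zeta'=(1-\chi)I+\chi J_0+\chi\eta\Pi J_0+O(\delta).$$

For $\phi(\exp X)=-\psi_\zeta(X)$, this gives

$$-D\phi=\psi_\zeta'J(X)^{-1}=I+(1-\chi)(J_0^{-1}-I)+\chi\eta\Pi+O(\delta).$$

Wherever $\chi<1$ we have $\|J_0^{-1}-I\|\le\eta$. Thus, for small $\delta$,

$$\|D\phi+I\|\le2\eta.\tag{14}$$

Since $J(X)X=X$, the flow of $\phi$ is

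$$\dot X=-X-\chi(s)\Big[\big((1+\eta)I-J_0^{-1}\big)Y+O(\|Y\|^2)\Big].$$

The map $J_0^{-1}$ preserves $\zeta^\perp$, and (4) gives $Y^\top J_0^{-1}Y\le\|Y\|^2$. Hence, for $Y\ne0$,

$$\dot s=-s+\chi\,O(\delta^2),\qquad\frac d{dt}\log\|Y\|\le-1-\chi\big(\eta-O(\delta)\big).$$

Also $s\ge2s_0$ wherever $\chi\ne0$. We can therefore fix one $\delta>0$, for all $\zeta$, such that (14) holds and

$$\dot s\le-\frac s2,\qquad\frac d{dt}\log\frac{\|Y\|}s\le0,\qquad\dot\nu\le-\frac12\ \text{ where }\nu=1.\tag{15}$$

*Step 2: packing the cones.* Apply Vitali's covering theorem to closed caps of the unit sphere. It gives finitely many disjoint cones $\Gamma_j=\Gamma(\zeta_j,\delta_j)$, with $\delta_j<\delta$, that cover $C$ up to arbitrarily small measure. Taper them by setting

$$C_j=\{X\in C\cap\Gamma_j:\|Y\|\le\delta_js\,e^{-\omega s}\},\qquad\omega>0.$$

Let $B=\{\|X\|\le s_0\}$ and $\Omega=\exp(B\cup\bigcup_jC_j)$. The set in parentheses is compact and star-shaped. By choosing first the cones and then a small $\omega$, we obtain $\operatorname{vol}(\Omega)>1-\epsilon$.

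Enlarge the $\Gamma_j$ slightly to disjoint open cones. Define $\psi=\psi_{\zeta_j}$ on the $j$th of these, and $\psi(X)=X$ for $\|X\|<2s_0$. The definitions agree on overlaps because $\chi=0$ there. Thus $\phi(\exp X)=-\psi(X)$ is smooth near $\Omega$, and a cutoff extends it to $G$.

*Step 3: invariance.* The flow points strictly into $B$. Outside $B$, the boundary of $C_j$ is given by the two constraints

$$\nu=1,\qquad\log(\|Y\|/s)+\omega s=\log\delta_j.$$

By (15), their left sides have derivatives at most $-1/2$ and $-\omega s/2$, respectively, wherever they are active. On the compact set $C_j\setminus\operatorname{int}B$, these derivatives stay negative under all sufficiently small disturbances. A trajectory therefore cannot leave $C_j$ before it enters $B$, and it cannot leave $B$.

By (14), Proposition 3 applies with $N=I$, $\sigma=1-2\eta$ and $L=1+2\eta$. ∎

The threshold $b$ is optimal by Proposition 1. It is also the infimal gain for the Euclidean integrator $\dot x=u+w$.

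*Remark:* Gaps in the certified set are unavoidable when $\mathcal M$ is a constant multiple of $I$. For any feedback, $\Omega$ cannot contain the whole conjugacy class of $\exp H$ if $|\cos(\beta(H)/2)|<\gamma$ for some root $\beta$.

To see this, conjugate $\exp H$ by the circle $\exp(s\xi)$, with $\xi$ a unit vector in the root plane. The velocity $y$ of this loop makes an angle less than $\arcsin\gamma$ with $-\xi$. By (11), $D\phi_{\mathbf 1}y$ makes an angle at most $\arccos\gamma$ with $-y$. Thus $\xi^\top\phi_{\mathbf 1}$ would increase strictly around a closed loop. This is a quantitative form of the Rolle argument in [11].

*Remark:* Validity for every reference input is essential in Proposition 1. If $u^*$ is bounded in advance, it enters the equation for $x^{*-1}x$ as a bounded disturbance. The frame-independent law $c\phi(x^{*-1}x)$, with $\phi$ from Proposition 5 and $c$ depending on that bound, then has coverage close to one.

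### D. Groups with almost complete frame-independent certificates

It remains to evaluate $P(R_\kappa)$. The root-system arguments used for this are classical and go back to Borel and de Siebenthal [18].

**Corollary 6.** The following are equivalent.

(i) For some finite $\kappa$, certificates with frame-independent feedback and condition number at most $\kappa$ have coverage arbitrarily close to one.

(ii) The center of $G$ is connected, and $[\mathfrak g,\mathfrak g]$ is a possibly empty sum $\bigoplus_j\mathfrak{su}(n_j)$.

If these hold and $G$ is not a torus, the least $\kappa$ in (i) is

$$\kappa_G=\frac1{\sin^2(\pi/n)},\qquad n=\max_jn_j.$$

For each $\kappa>\kappa_G$, one finite gain suffices. With frame-independent feedback, state metrics and a fixed gain $\alpha>b$, coverage approaches one exactly when $G$ is a torus.

*Proof.* Since $\varrho$ is continuous, $P(r)=1$ exactly when $r\ge\max\varrho$. By Proposition 4, (i) is equivalent to $\max\varrho<2\pi$.

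Assume this inequality. A central element then has a logarithm whose root values lie in $2\pi\mathbb Z\cap(-2\pi,2\pi)$. That logarithm is central, so the center is connected.

Suppose some simple factor is not of type A. Its highest root $\tilde\beta=\sum_im_i\beta_i$ has a coefficient $m_j\ge2$. Choose $H$ with $\beta_j(H)=2\pi/m_j$ and all other simple root values zero. Any $H'\in H+\Lambda$ with $\|\operatorname{ad}_{H'}\|<2\pi$ has $\tilde\beta(H')=0$ and $\beta_i(H')=0$ for $i\ne j$. Hence $\beta_j(H')=0$, contrary to $\beta_j(H')\equiv2\pi/m_j\pmod{2\pi}$. This proves (ii).

Conversely, if the center $Z$ is connected, every logarithm of $gZ$ lifts to a logarithm of $g$ after adding a central term. The spread can therefore be computed in $G/Z=\prod_jPU(n_j)$, where it is the maximum over the factors. On $PU(n)$ it is the length of the shortest arc containing the spectrum. This is at most $2\pi(1-1/n)$, with equality for equally spaced eigenvalues.

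The inequality $R_\kappa\ge2\pi(1-1/n)$ is equivalent to $\kappa\ge\kappa_G$. For $\kappa>\kappa_G$, use the last assertion of Proposition 4(b). Finally, $\max\varrho\ge\pi>r_\alpha$ whenever a root exists, while $\varrho=0$ on a torus. ∎

**Corollary 7.** Suppose $\mathfrak g$ is simple and $G$ is not isomorphic to any $PU(n)$. Let $p$ be the order of $\pi_1(G)$. As $\kappa\to\infty$, the infimal uncertified fraction in Proposition 4(b) satisfies

$$1-P(R_\kappa)=\Theta(\kappa^{-3p/2}).$$

*Proof.* We use the following facts [13, Ch. VI, §2 and Ch. IX, §§5–6]. Conjugacy classes of the universal cover are parametrized by the alcove on which

$$t_0=2\pi-\tilde\beta(H)\ge0,\qquad t_i=\beta_i(H)\ge0.$$

Haar measure has density proportional to $\prod_{\beta>0}\sin^2(\beta(H)/2)$ there. The center of the cover permutes the $t_i$ by automorphisms of the extended Dynkin diagram. It acts simply transitively on the nodes of coefficient one, including node $0$.

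Let $\mathcal O$ be the orbit of node $0$ under $\pi_1(G)$, so $|\mathcal O|=p$. Every logarithm with $\|\operatorname{ad}_X\|\le2\pi$ is conjugate into the alcove, where this norm is $2\pi-t_0$. Hence

$$\varrho=2\pi-\max_{i\in\mathcal O}t_i.$$

Two nodes of coefficient one are adjacent only in type A. For $SU(n)/\mathbb Z_p$, the orbit consists of every $(n/p)$th node of a cycle, and $n/p\ge2$ by hypothesis. Thus $\mathcal O$ is a proper set of pairwise nonadjacent nodes.

The density is at most a constant times $\prod_{i\in\mathcal O}t_i^2$. At a relative interior point of the face $\{t_i=0,\ i\in\mathcal O\}$, the roots with values in $2\pi\mathbb Z$ form the system with diagram $\mathcal O$. That diagram has no edges, so no other factor vanishes, and the reverse estimate holds nearby.

Integration over $0\le t_i<\epsilon$ gives $1-P(2\pi-\epsilon)=\Theta(\epsilon^{3p})$. Set $\epsilon=2\arcsin\kappa^{-1/2}$. ∎

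## IV. CASE STUDY: ROTATION AND UNITARY GROUPS

Let $\Phi(r)=(r-\sin r)/(2\pi)$. Weyl's integration formula gives $P=\Phi$ on $[0,2\pi]$ for the unit quaternions $SU(2)$, and $P=2\Phi$ on $[0,\pi]$ for $SO(3)$. For $SO(4)=(SU(2)\times SU(2))/\{\pm1\}$, it gives $P=2\Phi^2$ on $[0,\pi]$ and $P=1-2(1-\Phi)^2$ on $[\pi,2\pi]$.

The table lists the resulting suprema of the coverage. The first three rows concern frame-independent feedback.

| Certificate class | $SO(3)$ | $SU(2)$ | $SO(4)$ |
|---|---|---|---|
| State metric, $\alpha=2b$ | 0.391 | 0.196 | 0.076 |
| State metric, any gain | 1 | 1/2 | 1/2 |
| Any metric with $\kappa\le4$, any gain | 1 | 0.971 | 0.998 |
| Frame-dependent feedback, constant metric, any fixed $\alpha>b$ | 1 | 1 | 1 |

For scale, [6] weights the body rates by $b=0.5$ and reports $\alpha=1.268$. With these values, frame-independent feedback and a state metric can certify attitude errors up to about $134^\circ$, or about $51\%$ of $SO(3)$. Frame-dependent feedback can certify any fraction below one. These figures concern the attitude subsystem (1), not the full quadrotor.

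On $U(n)$, the spread is $2\pi$ minus the largest gap between consecutive eigenangles. Ben Arous and Bourgade [19] prove that for a Haar-distributed matrix this gap, divided by $\sqrt{32\log n}/n$, tends to one in probability. Proposition 4(b) therefore has a sharp threshold. For $\kappa=c\,n^2/\log n$, the optimal frame-independent coverage tends to zero if $c<1/8$ and to one if $c>1/8$. A supremum of exactly one requires $\kappa\ge\kappa_G\sim n^2/\pi^2$.

## V. CONCLUSION

For fully actuated kinematics on a compact connected Lie group, the optimal coverage of universal RCCM certificates with state metrics is now known at every gain $\alpha>b$. It is $P(2\arccos(b/\alpha))$ for frame-independent feedback, and one when the inertial frame may be used. Reference-dependent metrics of bounded condition number close this gap exactly on the groups with connected center and simple factors of type A.

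The constructions use large feedback magnitudes and ignore actuator limits. When both the gain and the condition number of a reference-dependent metric are prescribed, (9) is a necessary condition that we do not claim is sharp. That joint problem and the extension to underactuated systems remain open.
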